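\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\E{\mathsf E}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ud{\mathrm{d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Degenerate games with no Sobolev regularity beyond Lipschitz]{Stopper vs.\ singular controller games with smooth data\\ and no Sobolev regularity beyond Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

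\begin{document}

\begin{abstract}
Bovo, De Angelis and Palczewski proved spatial Lipschitz continuity of the value in a class of zero-sum games between a stopper and a singular controller of a degenerate diffusion. We show that no further Sobolev regularity holds in that class. In every dimension $d\ge4$ we construct a game, with $C^\infty$ compactly supported coefficients and payoffs and unit cost of control, whose value $v(t,\cdot)$ lies outside $W^{1+s,p}_{\ell oc}$ for all $s>0$, all $p\ge1$ and all $t$ in an interval. In particular its Hessian is not a measure, although it would be one if either player were removed. For the same game, the values $u^\gamma$ obtained by adding a noise of size $\gamma$ have Hessians of local $L^1$-norm at least $\gamma^{-1+o(1)}$, and the exponent in the known bound $|u^\gamma-v|\le C\gamma$ is optimal even in $L^1$. The construction lets the stopper, the noise and the controller act in turn, so that the frequency of an oscillation in the value grows much faster than its slope decays.
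\end{abstract}

\maketitle

\section{Introduction}

This paper concerns zero-sum games in which one player steers a diffusion in $\R^d$ with a control of bounded variation, at a proportional cost, and the other player decides when the game ends. The diffusion matrix may be degenerate. We ask how regular the value must be when all the data are smooth.

For non-degenerate diffusions, Bovo, De Angelis and Issoglio \cite{BDI} proved that the value belongs to $W^{1,2,p}_{\ell oc}$ for every finite $p$. Bovo, De Angelis and Palczewski \cite{BDP} reached the degenerate case by adding an independent noise of size $\gamma$. They showed that the resulting values $u^\gamma$ converge to the value $v$ of the degenerate game, with error $O(\gamma)$ for smooth compactly supported payoffs, and that $v$ is Lipschitz in space. They do not expect $v$ to be in $W^{1,2,p}_{\ell oc}$, and they single out $L^p$-bounds on the Hessian as a difficulty \cite[Sec.~2]{BDP}.

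Since a single kink rules out $W^{1,2,p}_{\ell oc}$, the substantial question is whether a weaker estimate survives. There is a natural candidate. With smooth data, the stopper's problem alone has a semiconvex value and the controller's problem alone has a semiconcave value, however degenerate the noise (Remark \ref{rem:one}). In both cases the Hessian is a measure, and its local $L^1$-norm stays bounded as $\gamma\to0$. One could hope for the same in the game, or at least for some fractional differentiability of $\nabla v$.

We show that both hopes fail in dimension $d\ge4$. For a single game with $C^\infty$ compactly supported data, the local $L^1$-modulus of continuity of $\nabla v(t,\cdot)$ at every small scale $\varepsilon$ is at least
\[
\omega(\varepsilon)=\exp\big(-c\sqrt{\log(1/\varepsilon)}\,\big),
\]
for all $t$ in an interval. This decays more slowly than any power of $\varepsilon$, so the one spatial derivative obtained in \cite{BDP} is exactly what is available on the Sobolev scale. In the same game, $D^2u^\gamma$ has local $L^1$-norm at least $\omega(\gamma)/\gamma$, and $u^\gamma-v$ has local $L^1$-norm at least $\gamma\,\omega(\gamma)$.

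The value is built backwards in time, in infinitely many rounds. At the start of a round the graph of the value, net of the stopping payoff, consists of parallel valleys. The stopper cuts off their bottoms and so creates corners. The noise averages shifted and sheared copies of the result, which produces conical wells on a slightly tilted lattice. The controller is then allowed to move almost for free in one direction, and this stretches each well into a valley. Because of the tilt, the new valleys are $N$ times closer than the old ones. A round reduces the slope by at most a fixed factor, whereas $N$ grows from one round to the next. The data that drive these operations vary on much coarser scales than the valleys, which is why they can be smooth.

Earlier work on the regularity of these games includes \cite{HSZ}, with one-dimensional examples in which a non-smooth stopping payoff leads to a non-smooth value, and \cite{BM}, which proves $C^1$-regularity in a one-dimensional convex setting. For Isaacs equations, Nadirashvili and Vl\u{a}du\c{t} \cite{NV} found uniformly elliptic examples whose second derivatives blow up at a point. Krylov \cite{Kr14} approximated values of stochastic differential games within $O(\varepsilon)$ by values with second derivatives of size $O(1/\varepsilon)$; for our game those exponents cannot be improved by any approximation. For Hamilton--Jacobi equations with viscosity $\gamma^2/2$, the uniform rate $\gamma$ is classical and sharp (see \cite{QSTY} and the account in \cite{CG}), while semiconcavity gives the rate $\gamma^2$ in $L^1$ \cite{LT}. We know of no earlier example of a stopper vs.\ singular controller game with smooth data whose Hessian fails to be a measure. Assembling a counterexample from infinitely many pieces at growing frequencies is a familiar device; see, e.g., \cite{ACM} for loss of Sobolev regularity under transport by non-Lipschitz fields. Here the coefficients are smooth, and the high frequencies are generated by the players.

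Section \ref{sec:setting} describes the game and states the main result (Theorem \ref{thm:main}). Section \ref{sec:cascade} constructs the rounds as operations on functions. In Section \ref{sec:game} we realise those operations in a game and compute its value on a sequence of boxes. Section \ref{sec:proof} derives the lower bounds and comments on their scope.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the canonical basis and $\Lip(F)$ for the Lipschitz constant of $F$. The operators $\nabla$ and $D^2$ act on the space variables. Points of $\R^d$ are written $x=(y,x_d)$ with $y\in\R^{d-1}$, and a function of $y$ is also regarded as a function of $x$. We set
\[
\cC(r)=(-r,r)^{d-1},\qquad \|s\|_\lambda=\dist(s,\lambda\Z).
\]
A \emph{cut-off} is a smooth, compactly supported function with values in $[0,1]$.

\section{Setting and Main Results}\label{sec:setting}

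We use the model of \cite{BDP}, with cost of control $f\equiv1$ and no discounting. Fix a horizon $T$ and a filtered probability space satisfying the usual conditions, with a $d'$-dimensional Brownian motion $W$ relative to the filtration. For $t\in[0,T]$, let $\cT_t$ be the set of stopping times with values in $[0,T-t]$. Let $\cA_t$ be the set of pairs $(n,\nu)$, where $n$ is a progressively measurable process of unit vectors and $\nu$ is adapted, non-decreasing and right-continuous, with $\nu_{0-}=0$ and $\E[\nu_{T-t}^2]<\infty$. The state and the expected payoff are
\begin{gather}
X_s=x+\int_0^sb(X_u)\,\ud u+\int_0^s\sigma(X_u)\,\ud W_u+\int_{[0,s]}n_u\,\ud\nu_u,\label{eq:SDE}\\
\cJ_{t,x}(n,\nu,\tau)=\E\Big[g(t+\tau,X_\tau)+\int_0^\tau h(t+s,X_s)\,\ud s+\nu_\tau\Big].\notag
\end{gather}
By the \emph{value} we mean
\begin{equation}\label{eq:value}
v(t,x)=\inf_{(n,\nu)\in\cA_t}\ \sup_{\tau\in\cT_t}\cJ_{t,x}(n,\nu,\tau).
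\end{equation}
This is the function $v=\overline v$ of \cite{BDP}. Our stopping rules, like the optimal ones in that paper, depend on the opponent's control, and we never exchange the infimum and the supremum.

For $\gamma\in(0,1)$, define $u^\gamma$ by \eqref{eq:value} after adding $\gamma\widetilde W_s$ to \eqref{eq:SDE}, where $\widetilde W$ is an independent $d$-dimensional Brownian motion. Let $\cL=\frac12\mathrm{tr}(\sigma\sigma^\top D^2)+\langle b,\nabla\rangle$.

\begin{assumption}[Smooth data]\label{ass:smooth}
The functions $b,\sigma$ on $\R^d$ and $g,h$ on $[0,T]\times\R^d$ are $C^\infty$ and compactly supported. Moreover $g,h\ge0$ and $|\nabla g|\le1$.
\end{assumption}

This implies Assumptions 2.1, 2.2 and 3.1 of \cite{BDP}. We recall the facts we need from \cite[Thms.~2.3, 3.2 and 4.3]{BDP} and \cite[Thm.~3.3]{BDI}. They are used only in Section \ref{sec:proof}.

\begin{theorem}[\cite{BDI,BDP}]\label{thm:known}
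Under Assumption \ref{ass:smooth}, $v(t,\cdot)$ is $1$-Lipschitz and $|u^\gamma-v|\le C\gamma$ on $[0,T]\times\R^d$. Moreover $u^\gamma\ge g$, the derivatives $\partial_tu^\gamma$, $\nabla u^\gamma$, $D^2u^\gamma$ are in $L^p_{\ell oc}$ for all finite $p$, and
\begin{equation}\label{eq:VI}
\partial_tu^\gamma+\cL u^\gamma+\tfrac{\gamma^2}2\Delta u^\gamma+h\ge0\qquad\text{a.e.\ on }\{u^\gamma>g\}.
\end{equation}
\end{theorem}

Our main result limits how far these conclusions can be improved.

\begin{theorem}\label{thm:main}
Let $d\ge4$, $d'=d-1$, $T=2$ and $K=(-2,2)^d$. There are data satisfying Assumption \ref{ass:smooth} and constants $c,\varepsilon_0>0$ such that, with $\omega(\varepsilon)=\exp(-c\sqrt{\log(1/\varepsilon)})$, the following hold for all $t\in[0,1]$ and all $\varepsilon,\gamma\in(0,\varepsilon_0)$.
\begin{itemize}
\item[(i)] We have
\[
\sup_{0<z\le\varepsilon}\int_K\big|\nabla v(t,x+ze_1)-\nabla v(t,x)\big|\,\ud x\ge\omega(\varepsilon).
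\]
In particular, $v(t,\cdot)\notin W^{1+s,p}_{\ell oc}(\R^d)$ for all $s>0$ and $p\in[1,\infty]$, and $D^2v(t,\cdot)$ is not a locally finite measure.
\item[(ii)] If $w\in W^{2,1}(K)$ and $|w-v(t,\cdot)|\le\varepsilon$ on $K$, then $\|D^2w\|_{L^1(K)}\ge\omega(\varepsilon)/\varepsilon$.
\item[(iii)] The approximating values satisfy
\[
\|D^2u^\gamma\|_{L^1((0,1)\times K)}\ge\frac{\omega(\gamma)}\gamma,\qquad
\|u^\gamma-v\|_{L^1((0,1)\times K)}\ge\gamma\,\omega(\gamma).
\]
\end{itemize}
\end{theorem}

Up to the factor $\omega(\varepsilon)=\varepsilon^{o(1)}$, parts (i) and (ii) say that $v$ is as rough as a Lipschitz function can be. Indeed, the integral in (i) is bounded, and mollification gives a function $w$ as in (ii) with $|D^2w|\le C/\varepsilon$. Similarly, the second bound in (iii) matches the upper bound in Theorem \ref{thm:known} up to the factor $\omega(\gamma)$.

\begin{remark}\label{rem:one}
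Both players are needed. The control enters \eqref{eq:SDE} additively, so the first two derivatives of $X$ with respect to $x$ have moments bounded independently of the control. Under Assumption \ref{ass:smooth} this gives $|D^2_x\cJ_{t,x}(n,\nu,\tau)|\le C$, uniformly in $(n,\nu,\tau)$. Hence the supremum over $\tau$ for a fixed control is semiconvex, and the infimum over controls for a fixed $\tau$ is semiconcave. The constant is unaffected by the additional noise. This argument is classical; cf.\ \cite[Ch.~4]{Kr80}.
\end{remark}

\section{A cascade of periodic functions}\label{sec:cascade}

Rounds are indexed by $j\ge J$, where $J$ is a large integer depending only on $d$. Round $j$ uses the parameters
\begin{equation}\label{eq:par}
\begin{aligned}
&\lambda_j=2^{-j^2},&&N_j=\lambda_j/\lambda_{j+1}=2^{2j+1},&&L_j=N_j^2\lambda_j,&&\mu_j=\lambda_j^2,\\
&\theta_j=2^{-7j},&&\eta_j=\theta_{j+1}^2,&&\rho_j=2^{-\sqrt j},&&\kappa_j=2^{-j/2}.
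\end{aligned}
\end{equation}
Here $\lambda_j$ is the period of the valleys and $\theta_j$ measures their slope. Inequalities between the parameters are understood to hold because $J$ is large. In this section and the next, constants denoted $C$, $C_m$ do not depend on $J$ or on the running indices.

Round $j$ consists of four steps, $k=4j,\dots,4j+3$, and there is a preliminary step $k=4J-1$. Given $k$, we always write $j=\lfloor k/4\rfloor$. Put
\[
r_k=1+\frac1k,\qquad\delta_k=r_k-r_{k+1}=\frac1{k(k+1)}.
\]
Let $\chi_k$ be a cut-off equal to $1$ on $\cC(r_{k+1}+\delta_k/3)$ and supported in $\cC(r_{k+1}+\delta_k/2)$. All cut-offs and bump functions indexed by $k$ or $j$ have transition layers of polynomial width, and we choose them so that each derivative is bounded by a power of the index. A sequence of smooth functions $(\varphi_k)$ is \emph{negligible} if $\|\varphi_k\|_{C^m}\le C_mk^{-m}$ for every $m$. Multiplication by such cut-offs or bumps preserves this property, and a negligible series converges in $C^\infty$.

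A \emph{profile of order $j$} is a $\lambda_j$-periodic function $\phi:\R\to[0,\lambda_j]$ with $\Lip(\phi)\le2^{-j}$ and
\begin{equation}\label{eq:profile}
\phi(s)-\phi(0)\ge\theta_j\big(\|s\|_{\lambda_j}-\lambda_j/16\big),\qquad s\in\R.
\end{equation}

\begin{proposition}\label{prop:cascade}
There are profiles $\phi_j$ of order $j$, for $j\ge J$, and functions $F_k:\R^{d-1}\to[0,\lambda_j]$, for $k\ge4J-1$, with
\[
F_{4J-1}=0,\qquad F_{4j}(y)=\phi_j(y_1),\qquad\Lip(F_k)\le2^{1-j}.
\]
They are linked as follows by smooth vector fields $B_k$, square matrix fields $\Sigma_k$ and functions $H_k$, all supported in $\cC(r_{k+1}+\delta_k/2)$.
\begin{itemize}
\item[(a)] The sequences $(B_k)$, $(\Sigma_k)$ and $(H_k)_{k\ge4J}$ are negligible, and $\|H_k\|_{C^1}\le2^{-j}$ for all $k$.
\item[(b)] If $k\ne4j+2$ \emph{(a passive step)}, then
\begin{equation}\label{eq:passive}
F_{k+1}(y)=\big(H_k(y)+\E[F_k(Y^{y}_1)]\big)^+,\qquad y\in\cC(r_{k+1}),
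\end{equation}
where $\ud Y^y_u=B_k(Y^y_u)\ud u+\Sigma_k(Y^y_u)\ud W_u$ and $Y^y_0=y$.
\item[(c)] If $k=4j+2$ \emph{(an active step)}, then $B_k$, $\Sigma_k$, $H_k$ vanish and
\begin{equation}\label{eq:active}
F_{k+1}(y)=\min_{z\in\R^{d-1}}\big\{F_k(y+z)+|z|+(1-\eta_j)z_2\big\},\qquad y\in\R^{d-1}.
\end{equation}
\end{itemize}
\end{proposition}

The proof uses two lemmas. The first one turns a valley with a rounded bottom into a sharp one, by means of two truncations.

\begin{lemma}\label{lem:shift}
Let $\phi$ be a profile of order $j$, and write $\lambda=\lambda_j$, $\theta=\theta_j$. There are $a_+,a_-\in[-\lambda/8,\lambda/8]$ such that
\[
\sum_\pm\big(\phi(s+a_\pm)-\phi(a_\pm)\big)^+\ge\frac\theta2\|s\|_\lambda,\qquad s\in\R.
\]
\end{lemma}

\begin{proof}
Let $a_+$ minimise $\phi(s)-\theta s/2$ over $[0,\lambda/2]$. Then
\[
\theta(a_+-\lambda/16)\le\phi(a_+)-\phi(0)\le\theta a_+/2,
\]
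so $a_+\le\lambda/8$ and $\phi(a_+)\le\phi(0)+\theta\lambda/16$. We claim that $\phi(s+a_+)-\phi(a_+)\ge\theta s/2$ for $s\in[0,\lambda/2]$. If $s+a_+\le\lambda/2$, this follows from minimality. Otherwise $\|s+a_+\|_\lambda\ge3\lambda/8$, and \eqref{eq:profile} gives $\phi(s+a_+)-\phi(a_+)\ge\theta\lambda/4\ge\theta s/2$. The same argument for $s\mapsto\phi(-s)$ provides $a_-$ and covers $s\in[-\lambda/2,0]$. Periodicity gives the rest.
\end{proof}

The second lemma averages a periodic function over one variable. A diffusion does this only approximately. However, the error is small in every $C^m$-norm and can be cancelled by $H_k$. Exact cancellation matters because later rounds have arbitrarily small amplitudes.

\begin{lemma}\label{lem:average}
Let $k\ge4J$ and $i\in\{2,3\}$. Let $F:\R^{d-1}\to[0,1]$ be Lipschitz and periodic in $y_i$, with period at most $\rho_j^2$, and let $\bar F$ be its mean over a period in $y_i$. There are negligible $\Sigma_k$, $H_k$, supported in $\cC(r_{k+1}+\delta_k/2)$ and with bounds independent of $F$, such that $\|H_k\|_{C^1}\le2^{-j}$ and, taking $B_k=0$,
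\[
H_k(y)+\E[F(Y_1^y)]=\E[\bar F(y+\mu_jW_1)],\qquad y\in\cC(r_{k+1}).
\]
\end{lemma}

\begin{proof}
Let $S$ be the diagonal matrix with $i$-th entry $\rho_j$ and all other diagonal entries $\mu_j$. The sequence $\Sigma_k=\chi_kS$ is negligible. Set
\[
w(u,y)=\E[\bar F(y+SW_u)]-\E[F(Y^y_u)].
\]
Both terms are continuous. By the Markov property, they solve the heat equation $\partial_uw=\frac12\mathrm{tr}(S^2D^2w)$ for $u>0$ and $y\in\cC(r_{k+1}+\delta_k/3)$, where $\chi_k=1$.

Take $u\in[1/2,1]$ and $y\in\cC(r_{k+1}+\delta_k/4)$. We have $Y^y_u=y+SW_u$ unless $\sup_{u'\le1}|SW_{u'}|\ge\delta_k/12$, an event of probability at most $C\exp(-\delta_k^2/(C\rho_j^2))$. Next, reduce the $i$-th coordinate of $SW_u$ modulo the period. By its Fourier series, the density of this variable relative to the uniform law differs from $1$ by at most $2\sum_{l\ge1}\exp(-\pi^2l^2/\rho_j^2)$. The coordinates are independent and $\delta_k^2/\rho_j\to\infty$, so
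\[
|w(u,y)|\le e^{-1/\rho_j}.
\]
If $y\in\cC(r_{k+1}+\delta_k/5)$, the box $y+S(-1,1)^{d-1}$ is contained in $\cC(r_{k+1}+\delta_k/4)$. After rescaling by $S$, interior estimates for the heat equation give
\[
|D^mw(1,y)|\le C_m\mu_j^{-m}e^{-1/\rho_j}=C_m4^{mj^2}\exp\big(-2^{\sqrt j}\big).
\]
For each $m$ this decays faster than exponentially in $j$. Let $H_k$ be $w(1,\cdot)$ times a cut-off equal to $1$ on $\cC(r_{k+1})$ and supported in $\cC(r_{k+1}+\delta_k/5)$. The required identity follows because $\bar F$ does not depend on $y_i$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:cascade}]
Start with $\phi_J(s)=\theta_J\lambda_J\sin^2(\pi s/\lambda_J)$. This is a profile because $\sin^2(\pi u)\ge4u^2\ge u-1/16$ on $[0,1/2]$. For $k=4J-1$ take $B_k=0$, $\Sigma_k=0$ and $H_k(y)=\chi_k(y)\phi_J(y_1)$.

Suppose that $\phi=\phi_j$ has been constructed. We drop the index $j$ from \eqref{eq:par} and write $\lambda'=\lambda_{j+1}$, $\theta'=\theta_{j+1}$, $\ell=\rho^2$.

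\smallskip
\emph{Step $k=4j$: truncation and shear.}
With $a_\pm$ from Lemma \ref{lem:shift}, let $(a_i,\beta_i)$, $i=0,1,2,3$, list the elements of
\[
\{a_+,a_-\}\times\Big\{\frac{N-1}{N^2},-\frac1{N^2}\Big\}.
\]
The variable $y_3$ will select one of these four pairs. Fix, independently of $j$, two smooth functions $\Gamma,\Gamma_0:\R\to[0,1]$. The first is $\frac14$-periodic, vanishes where $\|u\|_{1/4}\le\frac1{64}$ and equals $1$ where $\|u\|_{1/4}\ge\frac1{32}$. The second is $1$-periodic, equals $1$ where $\|u\|_1\le\frac1{16}$ and vanishes where $\|u\|_1\ge\frac18$. Put $w_i(y_3)=\Gamma_0(y_3/\ell-i/4)$ and
\[
\alpha=\sum_ia_iw_i,\qquad\beta=\sum_i\beta_iw_i,\qquad G=\sum_i\phi(a_i)w_i+\lambda\Gamma(\cdot/\ell).
\]
Define
\[
B_k(y)=\chi_k(y)\big(\alpha(y_3)+\beta(y_3)y_2\big)e_1,\qquad\Sigma_k=0,\qquad H_k(y)=-\chi_k(y)G(y_3).
\]
The $C^m$-norms of $\alpha$ and $G$ are at most $C_m\lambda\ell^{-m}$, and that of $\beta$ is at most $C_mN^{-1}\ell^{-m}$. As $\ell^{-m}=4^{m\sqrt j}$, property (a) holds. Since $|B_k|\le\lambda+2/N<\delta_k/3$, the flow started in $\cC(r_{k+1})$ stays in $\{\chi_k=1\}$ up to time $1$. Thus \eqref{eq:passive} holds with
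\[
F_{4j+1}(y):=\big(\phi(y_1+\alpha(y_3)+\beta(y_3)y_2)-G(y_3)\big)^+,\qquad y\in\R^{d-1}.
\]
On the set $\|y_3/\ell-i/4\|_1\le\frac1{32}$ this function equals
\[
\big(\phi(y_1+\beta_iy_2+a_i)-\phi(a_i)-\lambda\Gamma(y_3/\ell)\big)^+.
\]
Outside these four sets it vanishes, because there $G\ge\lambda\ge\phi$. Hence $0\le F_{4j+1}\le\lambda$ and $\Lip(F_{4j+1})\le2^{-j}(1+N^{-1})+C\lambda/\ell\le2^{1-j}$.

\smallskip
\emph{Step $k=4j+1$: a lattice of wells.}
The mean of $F_{4j+1}$ over a period in $y_3$ is $\Psi(y)=\psi(A_1)+\psi(A_2)$, where
\begin{gather*}
A_1=y_1+\frac{N-1}{N^2}y_2,\qquad A_2=y_1-\frac{y_2}{N^2},\\
\psi(s)=\sum_\pm\int_{-1/32}^{1/32}\big(\phi(s+a_\pm)-\phi(a_\pm)-\lambda\Gamma(u)\big)^+\ud u.
\end{gather*}
The function $\psi$ is $\lambda$-periodic, with $\psi(0)=0$ and $\Lip(\psi)\le2^{-j-3}$. Restricting the integral to $|u|\le\frac1{64}$ and using Lemma \ref{lem:shift}, we get $\psi\ge\frac\theta{64}\|\cdot\|_\lambda\ge\theta'\|\cdot\|_\lambda$.

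It follows that $\Lip(\Psi)\le2^{-j-1}$ and $\Psi(0)=0$. Moreover, $\Psi$ depends only on $(y_1,y_2)$ and has the periods
\begin{equation}\label{eq:periods}
(0,L)\qquad\text{and}\qquad(\lambda',N\lambda),
\end{equation}
which change $(A_1,A_2)$ by $((N-1)\lambda,-\lambda)$ and $(\lambda,0)$, respectively. The identity $Ny_1=A_1+(N-1)A_2$ gives $\|y_1\|_{\lambda'}=N^{-1}\|Ny_1\|_\lambda\le\|A_1\|_\lambda+\|A_2\|_\lambda$. Therefore
\begin{equation}\label{eq:wells}
\Psi(y)\ge\theta'\|y_1\|_{\lambda'}.
\end{equation}
Apply Lemma \ref{lem:average} with $i=3$ and set $F_{4j+2}(y)=\E[\Psi(y+\mu W_1)]$. This function has values in $[0,\lambda]$, and it inherits the Lipschitz bound and the translation invariances of $\Psi$. Also $|F_{4j+2}-\Psi|\le\mu$.

\smallskip
\emph{Step $k=4j+2$: from wells to valleys.}
Define $F_{4j+3}$ by \eqref{eq:active}. Since $|z|+(1-\eta)z_2\ge\eta|z|$, the minimum is attained and $0\le F_{4j+3}\le F_{4j+2}$. The Lipschitz bound $2^{-j-1}$ and the translation invariances are again preserved. We have $\theta'^2+(1-\eta)^2=1-\eta+\eta^2\le1$, so the Cauchy--Schwarz inequality yields $|z|+(1-\eta)z_2\ge\theta'|z_1|$. Together with \eqref{eq:wells}, this gives the first of the bounds
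\begin{equation}\label{eq:valleys}
F_{4j+3}(y)\ge\theta'\|y_1\|_{\lambda'}-\mu\quad\text{for all }y,\qquad F_{4j+3}(y)\le\eta L+\mu\quad\text{if }y_1=0.
\end{equation}
For the second, take $z=-ae_2$ with $a\in[0,L)$ and $y_2-a\in L\Z$, so that $\Psi(y+z)=0$.

\smallskip
\emph{Step $k=4j+3$: the new profile.}
Since $L\le\rho^2$, Lemma \ref{lem:average} applies to $F=F_{4j+3}$ with $i=2$. The mean $\bar F$ depends only on $y_1$, and it is $\lambda'$-periodic by \eqref{eq:periods}. Define
\[
F_{4j+4}(y)=\phi_{j+1}(y_1):=\E[\bar F(y+\mu W_1)].
\]
Then $\phi_{j+1}\ge0$ and $\Lip(\phi_{j+1})\le2^{-j-1}$. By \eqref{eq:valleys},
\[
\phi_{j+1}(s)\ge\theta'\|s\|_{\lambda'}-2\mu,\qquad\phi_{j+1}(0)\le\eta L+2\mu.
\]
Now $\eta L=\theta'^2N^3\lambda'=2^{-j-4}\theta'\lambda'$ and $\mu=2^{-2j^2}$, so $\eta L+4\mu\le\theta'\lambda'/16$. This proves \eqref{eq:profile} at order $j+1$. Finally, $\phi_{j+1}\le\phi_{j+1}(0)+\lambda'/2\le\lambda'$, and the induction is complete.
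\end{proof}

\section{Realisation of the cascade in a game}\label{sec:game}

\subsection{The data}
Let $T=2$ and $t_k=1+1/k$. Step $k$ takes place during $[t_{k+1},t_k]$, an interval of length $\delta_k$. Because $b$ and $\sigma$ may not depend on time, we use $x_d$ as a clock. The controller is free to move this coordinate too, and the verification below accounts for that.

Choose smooth bumps $\pi_k,\zeta_k\ge0$ on $\R$ with $\int\pi_k=\int\zeta_k^2=1$. The first is supported in $t_{k+1}+\delta_k(0,\frac14)$ and the second in $t_{k+1}+\delta_k(\frac12,\frac34)$. Let $\vartheta$ be a cut-off equal to $1$ on $[-3,3]^d$. Summing over $k\ge4J-1$, set
\begin{gather*}
b(x)=\vartheta(x)e_d+\sum_k\zeta_k(x_d)^2\binom{B_k(y)}0,\qquad\sigma(x)=\sum_k\zeta_k(x_d)\binom{\Sigma_k(y)}0,\\
\Theta(t,x)=\vartheta(x)\sum_k\pi_k(t)H_k(y).
\end{gather*}
By Proposition \ref{prop:cascade}(a), these functions are smooth and compactly supported, and $b,\sigma$ have a Lipschitz constant $D$ independent of $J$. The function $\Theta$ will be the running payoff net of $g$.

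The stopping payoff will have slope $1-q$ in the direction $e_2$, where $q$ is small. Let $\xi_j$ be a cut-off on $\R$, equal to $1$ on $[-r_{4j+2},r_{4j+2}]$ and supported in $(-r_{4j+1},r_{4j+1})$. Let $s_j$ be the midpoint of $[t_{4j+3},t_{4j+2}]$. Choose a smooth $m_j:\R\to[0,\kappa_j-\eta_j]$ such that
\[
m_j=\kappa_j-\kappa_{j+1}\ \text{ on }(-\infty,t_{4j+3}],\qquad m_j(s_j)=\kappa_j-\eta_j,\qquad m_j=0\ \text{ on }[t_{4j+2},\infty),
\]
with each derivative of $m_j/\kappa_j$ bounded by a power of $j$. Put
\[
q(t,x_3)=\kappa_J-\sum_{j\ge J}m_j(t)\xi_j(x_3).
\]
This function is smooth, and $\|q\|_{C^2}\to0$ as $J\to\infty$. Telescoping the sum shows that $0\le q\le\kappa_J$ and
\begin{align}
q&\ge\kappa_{j+1}&&\text{if $t\in[t_{k+1},t_k]$ and step $k$ is passive},\label{eq:q1}\\
q&=\kappa_j-m_j(t)\ge\eta_j&&\text{if $t\in[t_{4j+3},t_{4j+2}]$ and $|x_3|\le r_{4j+2}$},\label{eq:q2}\\
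q&=\kappa_j&&\text{if $t\le t_{4j}$ and $r_{4j+1}\le x_3\le r_{4j}$}.\label{eq:q3}
\end{align}

Take $P\in C_c^\infty(\R)$ with $P(s)=s$ on $[-2,2]$, $|P|\le3$ and $|P'|\le1$. Let $\Xi_0$ be a cut-off in the variables other than $x_2$, equal to $1$ on $[-3,3]^{d-1}$, and put $A=(1-q)\Xi_0$. If $\Xi_0$ varies slowly enough and $J$ is large, the operator norm of $D^2A$ is at most $1/36$. Since $1-A\ge0$, Taylor's formula gives Glaeser's inequality $|\nabla A|^2\le(1-A)/18$. Thus $g_0=A\,P(x_2)$ satisfies
\[
|\nabla g_0|^2\le A^2+9|\nabla A|^2\le1-\tfrac12(1-A)\le1-\tfrac12q.
\]
Fix $M\ge3$ with $M\ge\sup|\Theta-(\partial_t+\cL)g_0|$. Let $\Xi$ be a cut-off on $\R^d$, equal to $1$ near the spatial supports of $b,\sigma,\Theta,g_0$, with $|\nabla\Xi|\le1/(6M)$. Define
\[
g=g_0+M(3-t)\Xi,\qquad h=\Theta-(\partial_t+\cL)g_0+M\Xi.
\]
Then $g,h\ge0$ and
\begin{equation}\label{eq:gh}
h+(\partial_t+\cL)g=\Theta,\qquad|\nabla g|\le1-q/4.
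\end{equation}
So Assumption \ref{ass:smooth} holds. On $[-2,2]^d$ we have $g=(1-q)x_2+M(3-t)$.

\subsection{Tools for the verification}
From now on we use calendar time. A \emph{start at time $t$} consists of a filtration $(\cF_s)_{s\in[t,T]}$ satisfying the usual conditions, a Brownian motion relative to it, and a square-integrable $\cF_t$-measurable initial state $X_{t-}$. Given an admissible control with $\nu_{t-}=0$, put
\[
Z_s=X_s-se_d,\qquad\Pi_{t,s}=g(s,X_s)-g(t,X_{t-})+\int_t^sh(u,X_u)\,\ud u+\nu_s.
\]
If $X_{t-}=x$, then $v(t,x)-g(t,x)=\inf\sup\E[\Pi_{t,\tau}]$. It\^o's formula and \eqref{eq:gh} give
\begin{equation}\label{eq:ito}
\Pi_{t,s}=\int_t^s\Theta(u,X_u)\,\ud u+\int_t^s\langle\nabla g(u,X_u),\sigma(X_u)\,\ud W_u\rangle+\Lambda_s,
\end{equation}
where the stochastic integral is a martingale and
\[
\Lambda_s=\int_{[t,s]}\int_0^1\Big(1+\big\langle\nabla g\big(u,X_{u-}+a(X_u-X_{u-})\big),n_u\big\rangle\Big)\,\ud a\,\ud\nu_u.
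\]
The integrand in $\Lambda$ is non-negative. In particular, stopping at once yields $\Pi_{t,t}\ge0$.

Let $U:\R^d\to[0,\infty)$ be bounded and Borel. We call $U$ a \emph{lower bound at time $t$} if, for every start at $t$ and every control, some stopping time $\tau\in[t,T]$ satisfies $\E[\Pi_{t,\tau}|\cF_t]\ge U(Z_{t-})$. We call $U$ an \emph{upper bound on $O$ at time $t$} if, for every start with $Z_{t-}\in O$, some control with bounded $\nu$ satisfies $\E[\Pi_{t,\tau}|\cF_t]\le U(Z_{t-})$ for all $\tau$. Restarting the game at a time $t'>t$ gives two rules.
\begin{itemize}
\item[(L)] If $U$ is a lower bound at $t'$, then for every control there is a stopping time $\tau'\ge t'$ with $\E[\Pi_{t,\tau'}|\cF_{t'}]\ge\Pi_{t,t'}+U(Z_{t'})$.
\item[(U)] If $U$ is an upper bound on $O$ at $t'$, then a bounded control on $[t,t')$ with $Z_{t'-}\in O$ can be extended so that, for every $\tau$, $\E[\Pi_{t,\tau}|\cF_{t'}]\le\Pi_{t,t'-}+U(Z_{t'-})$ on $\{\tau\ge t'\}$.
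\end{itemize}

The next estimate is a variant of \cite[Lem.~3.8]{BDPc}.

\begin{lemma}\label{lem:stab}
Let $X^0$ be the uncontrolled process with the same start as $X$. Then
\[
\E\big[|X_s-X_s^0|\,\big|\cF_t\big]\le C\,\E[\nu_s|\cF_t],\qquad s\in[t,T].
\]
\end{lemma}

\begin{proof}
The function $\varphi(z)=(a^2+|z|^2)^{1/2}$, $a>0$, satisfies $|\nabla\varphi|\le1$ and $0\le D^2\varphi\le\varphi^{-1}\mathrm I$. In It\^o's formula for $\varphi(X_s-X^0_s)$, the $\ud s$-terms are therefore at most $(D+D^2/2)\varphi(X_s-X^0_s)$, and the control contributes at most $\nu_s$. Take conditional expectations, apply Gronwall's lemma and let $a\to0$.
\end{proof}

In an active step the net cost of control is too small for this estimate to be useful. There we argue pathwise.

\begin{lemma}\label{lem:static}
Let $O\subset\R^d$ be a bounded open box, $t<t'$ and $\eta\in(0,1)$. Suppose that, whenever $s\in[t,t']$ and $x-se_d\in\overline O$,
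\[
b(x)=e_d,\quad\sigma(x)=0,\quad\Theta(s,x)=0,\quad\nabla g(s,x)=p(s)e_2\ \text{ with }0\le p(s)\le1-\eta.
\]
Let $F\ge0$ be Lipschitz, with $|\nabla F|\le1$ and $|\nabla F+(1-\eta)e_2|\le1$ a.e. If $F\mathbf 1_O$ is a lower bound at $t'$, then $U=\min\{F,\eta\dist(\cdot,O^c)\}$ is a lower bound at $t$.
\end{lemma}

\begin{proof}
The convex set $\mathcal K=\{\xi:|\xi|\le1,\ |\xi+(1-\eta)e_2|\le1\}$ contains the closed ball of radius $\eta$ about the origin. Hence $\nabla U\in\mathcal K$ a.e. The sublinear function $c(z)=\max_{\xi\in\mathcal K}\langle-\xi,z\rangle$ thus satisfies $U(x)-U(x+z)\le c(z)$ for all $x,z$. By convexity, $|\xi+p(s)e_2|\le1$ on $\mathcal K$, so $c(n)\le1+p(s)\langle e_2,n\rangle$ for every unit vector $n$.

Fix a control. If $Z_{t-}\notin O$, stop at once. Otherwise let $\tau_O=\inf\{s\ge t:Z_s\notin O\}$. For $s\le\tau_O\wedge t'$ we have $Z_s=Z_{t-}+\int_{[t,s]}n\,\ud\nu$ and $\Pi_{t,s}=\Lambda_s$. On $\{\tau_O>t'\}$,
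\[
\Pi_{t,t'}\ge\int_{[t,t']}c(n_s)\,\ud\nu_s\ge c(Z_{t'}-Z_{t-})\ge U(Z_{t-})-U(Z_{t'}),
\]
and we continue with the stopping time from (L), noting that $U\le F\mathbf 1_O$.

On $\{\tau_O\le t'\}$, stop at $\tau_O$. Let $z^*$ be the first point of $\partial O$ on the segment from $Z_{\tau_O-}$ to $Z_{\tau_O}$. The part of the jump beyond $z^*$ contributes a non-negative amount to $\Lambda$. Discarding it, the same calculation gives $\Pi_{t,\tau_O}\ge U(Z_{t-})-U(z^*)=U(Z_{t-})$.
\end{proof}

\subsection{Computation of the value}
Define the boxes
\[
Q_k=\cC(r_k)\times(-k^{-3},k^{-3}),\qquad Q_k'=\overline{\cC(r_{k+1}+\delta_k/2)}\times[-(k+1)^{-3},(k+1)^{-3}].
\]
Then $Q_{k+1}\subset Q_k'\subset Q_k$ and
\begin{equation}\label{eq:margin}
\dist(Q_k',Q_k^c)\ge k^{-4}>\lambda_j/\eta_j.
\end{equation}
Also $k^{-3}<\delta_{k+1}/4$. Consequently, if $s\in[t_{k+1},t_k]$ and $|x_d-s|\le k^{-3}$, then $\zeta_l(x_d)=0$ for all $l\ne k$. If in addition $s\le t_{k+1}+\delta_k/4$, then $\zeta_k(x_d)=0$ too.

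\begin{proposition}\label{prop:verify}
For every $k\ge4J-1$, the function $F_k\mathbf 1_{Q_k}$ is a lower bound at time $t_k$, and $F_k$ is an upper bound on $Q_k$ at time $t_k$.
\end{proposition}

\begin{proof}
For $k=4J-1$ we have $F_k=0$ and $\Theta=0$ on $[t_k,T]\times\R^d$. By \eqref{eq:ito}, stopping at once gives the lower bound and the null control gives the upper bound. Assume the claim for $k$. Consider a start at $t=t_{k+1}$, and let $y$ denote the first $d-1$ coordinates of $X_{t-}$. Outside the event $\{Z_{t-}\in Q_{k+1}\}$ the stopper can stop at once, so we work on that event.

\smallskip
\emph{Passive step.} Write $Z^0_s=X^0_s-se_d$ for the uncontrolled process. Its last coordinate is constant. Its other coordinates stay at $y$ until $s^*=t+\delta_k/4$, by which time the running payoff $H_k(y)$ has been collected. The clock then crosses the whole support of $\zeta_k$ before time $t_k$. By a time change, the first $d-1$ coordinates of $Z^0_{t_k}$ have the law of $Y^y_1$, conditionally on $\cF_{s^*}$. As $B_k$ and $\Sigma_k$ vanish outside $\cC(r_{k+1}+\delta_k/2)$, we have $Z^0_{t_k}\in Q'_k$.

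For the upper bound, use no control before $t_k$ and then apply (U). For every $\tau$,
\[
\E[\Pi_{t,\tau}|\cF_t]\le\E\Big[H_k(y)\int_t^{\tau}\pi_k(s)\,\ud s+F_k(Z^0_{t_k})\mathbf 1_{\{\tau\ge t_k\}}\Big|\cF_t\Big].
\]
On $\{\tau<s^*\}$ the random variable on the right is at most $H_k(y)^+$. On $\{\tau\ge s^*\}$ its conditional mean given $\cF_{s^*}$ is at most $H_k(y)+\E[F_k(Y_1^y)]$. Both quantities are at most $F_{k+1}(y)$, by \eqref{eq:passive} and $F_k\ge0$.

For the lower bound, let $U=\min\{F_k,\eta_j\dist(\cdot,Q_k^c)\}$. This is a lower bound at $t_k$, with $\Lip(U)\le2^{1-j}$, and it equals $F_k$ on $Q'_k$ by \eqref{eq:margin}. During the step, $\Lip(\Theta(s,\cdot))\le C2^{-j}\pi_k(s)$. For any control, \eqref{eq:q1} and \eqref{eq:gh} give $\Lambda_{t_k}\ge\frac14\kappa_{j+1}\nu_{t_k}$. Take $\tau'$ from (L), and use Lemma \ref{lem:stab} to replace $X$ by $X^0$ in $\Theta$ and $U$. We obtain
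\[
\E[\Pi_{t,\tau'}|\cF_t]\ge H_k(y)+\E[F_k(Y_1^y)]+\big(\tfrac14\kappa_{j+1}-C2^{-j}\big)\E[\nu_{t_k}|\cF_t].
\]
The last term is non-negative by \eqref{eq:par}. The stopper uses $\tau'$ when the sum of the first two terms is positive, and stops at once otherwise. This secures $F_{k+1}(y)$.

\smallskip
\emph{Active step.} Here $k=4j+2$ and $B_k$, $\Sigma_k$, $H_k$ vanish. By \eqref{eq:q2}, the conditions on the data in Lemma \ref{lem:static} hold on $[t_{k+1},t_k]$ with $O=Q_k$ and $\eta=\eta_j$. The function $F_{k+1}$ is $1$-Lipschitz, and so is
\[
F_{k+1}(y)+(1-\eta_j)y_2=\min_{y'}\big\{F_k(y')+(1-\eta_j)y_2'+|y'-y|\big\}.
\]
Since $F_{k+1}\le F_k$, the lemma applies with $F=F_{k+1}$. By \eqref{eq:margin}, it shows that $F_{k+1}\mathbf 1_{Q_{k+1}}$ is a lower bound at $t_{k+1}$.

For the upper bound, choose a minimiser $z=z(y)$ in \eqref{eq:active} in a Borel way. It satisfies $\eta_j|z|\le F_{k+1}(y)\le\lambda_j$. The controller makes the single jump $(z,0)$ at time $s_j$ and applies (U) at time $t_k$. By \eqref{eq:margin}, $Z$ remains in $Q_k$ up to $t_k$. Since $q=\eta_j$ along the jump, $\Pi_{t,s}$ equals $0$ before $s_j$ and equals $|z|+(1-\eta_j)z_2\ge0$ on $[s_j,t_k)$. Every stopping time therefore yields at most $|z|+(1-\eta_j)z_2+F_k(y+z)=F_{k+1}(y)$.
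\end{proof}

Later rounds overwrite the profile $\phi_j$ in most of $Q_{4j}$, but they leave a thin slab untouched. Let
\[
R_j=\{x\in Q_{4j}:x_3>r_{4j}-\delta_{4j}/2\},
\]
and let $R_j'$ be the concentric open box with half the side lengths.

\begin{proposition}\label{prop:formula}
If $j\ge J$, $t\in[0,1]$ and $x-te_d\in R_j'$, then $b(x)=e_d$, $\sigma(x)=0$, $\Theta(t,x)=0$ and
\begin{equation}\label{eq:formula}
g(t,x)=M(3-t)+(1-\kappa_j)x_2,\qquad v(t,x)=g(t,x)+\phi_j(x_1).
\end{equation}
\end{proposition}

\begin{proof}
Let $s\in[t,t_{4j}]$ and $x-se_d\in\overline{R_j}$. For $k<4j$ we have $\pi_k(s)=\zeta_k(x_d)=0$. For $k\ge4j$ the functions $B_k,\Sigma_k,H_k$ vanish at $y$. By \eqref{eq:q3}, $q=\kappa_j$. This proves the assertions about the data.

Since $\Lip(\phi_j)\le\kappa_j$, Lemma \ref{lem:static} applies with $O=R_j$, $t'=t_{4j}$, $\eta=\kappa_j$ and $F=F_{4j}$, thanks to Proposition \ref{prop:verify}. On $R_j'$ we have $\kappa_j\dist(\cdot,R_j^c)\ge\lambda_j\ge\phi_j$, so $v(t,x)\ge g(t,x)+\phi_j(x_1)$. Conversely, with no control before $t_{4j}$, the process $Z$ is constant and $\Pi$ vanishes until that time. Rule (U) and Proposition \ref{prop:verify} give the reverse inequality.
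\end{proof}

\section{Loss of regularity and the vanishing-noise limit}\label{sec:proof}

The integer $J$ and the data are now fixed, and constants may depend on them.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Write $R_j'=I_j\times D_j$, where the interval $I_j$ contains $(-\frac12,\frac12)$ and the box $D_j\subset\R^{d-1}$ has all sides at least $(4j)^{-3}$. For $t\in[0,1]$ we have $R'_j+te_d\subset K$. We drop the index from $\phi_j,\lambda_j,\theta_j$ when no confusion can arise. By \eqref{eq:profile},
\begin{equation}\label{eq:osc}
\phi(\lambda/2)-\phi(0)\ge\tfrac7{16}\theta\lambda.
\end{equation}

\emph{Part (i).} Splitting a period into two halves, we find
\[
\int_0^\lambda|\phi'(s+\lambda/2)-\phi'(s)|\,\ud s\ge4\big(\phi(\lambda/2)-\phi(0)\big)\ge\theta\lambda.
\]
The interval $[-\frac14,\frac14]$ consists of $1/(2\lambda)$ periods. By \eqref{eq:formula}, the integral in (i) with $z=\lambda_j/2$ is at least $\frac12\theta_j|D_j|\ge e^{-Cj}$. Choose the least $j$ with $\lambda_j\le\varepsilon$. For small $\varepsilon$ we have $J\le j\le C\sqrt{\log(1/\varepsilon)}$, and the bound follows. If $\nabla v(t,\cdot)$ were in $W^{s,p}_{\ell oc}$ or of locally bounded variation, the supremum in (i) would be $O(\varepsilon^{s'})$ for some $s'>0$. This contradicts the bound.

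\smallskip
\emph{A test function.} The function $\|s\|_\lambda\mathbf 1_{[-1/4,1/4]}(s)$ is a sum of $1/(2\lambda)$ tents. The second derivative of each tent has masses $1,-2,1$ at its left end, midpoint and right end. Let $\Phi$ be the convolution of this function with a standard even mollifier of radius $\theta\lambda/16$. The same mollification changes $\phi$ by at most $\theta\lambda/16$. Using \eqref{eq:osc}, we see that $\Phi\in C_c^\infty(-\frac12,\frac12)$ satisfies
\begin{equation}\label{eq:test}
0\le\Phi\le\lambda,\qquad\|\Phi''\|_{L^1}\le\frac2\lambda,\qquad\|\Phi''\|_{L^\infty}\le\frac C{\theta\lambda},\qquad\int\phi\,\Phi''\,\ud s\le-\frac\theta4.
\end{equation}

\emph{Part (ii).} Choose the largest $j$ with $\varepsilon\le\theta_j\lambda_j/16$. On each line parallel to $e_1$ in $R_j'+te_d$, the function $v(t,\cdot)$ equals $\phi$ plus a constant. On almost every such line, \eqref{eq:test} gives
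\[
\lambda\int|\partial_{x_1x_1}w|\,\ud x_1\ge-\int w\,\Phi''\,\ud x_1\ge\frac\theta4-\frac{2\varepsilon}\lambda\ge\frac\theta8.
\]
Hence $\|D^2w\|_{L^1(K)}\ge e^{-Cj}/\lambda_j$. Maximality of $j$ implies $\varepsilon>\theta_{j+1}\lambda_{j+1}/16\ge e^{-Cj}\lambda_j$. As $j\le C\sqrt{\log(1/\varepsilon)}$, part (ii) follows.

\smallskip
\emph{Part (iii).} By Theorem \ref{thm:known}, we can apply (ii) to $w=u^\gamma(t,\cdot)$ for a.e.\ $t$, with $\varepsilon=C\gamma$. Integrating in $t$ and enlarging $c$ gives the first bound.

For the second, choose the least $j$ with $\lambda_j\le\gamma$, and let
\[
\mathcal U=\{(t,x):0<t<1,\ x-te_d\in R_j'\}.
\]
We claim that
\begin{equation}\label{eq:sub}
\big(\partial_t+\partial_{x_d}+\tfrac{\gamma^2}2\Delta\big)(u^\gamma-g)\ge0\qquad\text{a.e.\ in }\mathcal U.
\end{equation}
On $\{u^\gamma>g\}$ this follows from \eqref{eq:VI}, \eqref{eq:gh} and Proposition \ref{prop:formula}. On $\{u^\gamma=g\}$ all the derivatives involved vanish a.e., because $u^\gamma-g$ has the Sobolev regularity stated in Theorem \ref{thm:known}.

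Take $\Upsilon\in C_c^\infty((0,1)\times D_j)$ with $\Upsilon\ge0$, $\int\Upsilon=1$ and $\|\Upsilon\|_{C^2}\le j^C$. Set
\[
V(t,x)=\big(-\partial_t-\partial_{x_d}+\tfrac{\gamma^2}2\Delta\big)\big[\Phi(x_1)\Upsilon(t,x_2,\dots,x_{d-1},x_d-t)\big].
\]
Integration by parts in \eqref{eq:sub} yields $\int_{\mathcal U}(u^\gamma-g)V\ge0$. In $\mathcal U$ we have $v-g=\phi(x_1)$, so
\[
\int_{\mathcal U}(v-g)V=\frac{\gamma^2}2\int\phi\,\Phi''\,\ud s\le-\frac{\gamma^2\theta}8.
\]
Subtracting gives $\int_{\mathcal U}(u^\gamma-v)V\ge\gamma^2\theta/8$. By \eqref{eq:test} and $\lambda\le\gamma$,
\[
|V|\le Cj^C\Big(\lambda+\frac{\gamma^2}{\theta\lambda}\Big)\le Cj^C\frac{\gamma^2}{\theta\lambda}.
\]
Therefore $\|u^\gamma-v\|_{L^1(\mathcal U)}\ge\theta_j^2\lambda_j/(Cj^C)\ge e^{-Cj}\lambda_j$. Minimality of $j$ gives $\lambda_j\ge\gamma/N_{j-1}\ge e^{-Cj}\gamma$ and $j\le C\sqrt{\log(1/\gamma)}$, which completes the proof.
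\end{proof}

\begin{remark}
The construction uses three space directions and a clock, and it says nothing about $d\le3$. The oscillations are exhibited on slabs that accumulate at $\{x_3=1,\ x_d=t\}$; we do not claim roughness on every open set. The bound $|\nabla g|\le1$ is attained in the example, as \cite{BDP} permits, and the case $\sup|\nabla g|<1$ is not covered. Finally, Theorem \ref{thm:main} excludes every power modulus for $\nabla v$ in $L^1$, but it leaves open whether a logarithmic modulus always holds under Assumption \ref{ass:smooth}.
\end{remark}

\end{document}
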